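# Narrow and Deep Graph Convolutional Networks: Depth Replaces Width in ReLU GCNII on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

GCNII makes graph convolutional networks deep by adding an initial residual and an identity mapping to each layer. Its known expressivity guarantees concern linear filters, and leave open what its ReLU layers gain from depth. We prove that depth can replace width. For features in $[0,1]^d$, a GCNII of width $d+15$ approximates every continuous message-passing function that is built from the GCN convolution and ends with it. One network serves all graphs, of all sizes, in any family with uniformly integrable degrees. Its error is at most $\varepsilon$ outside an $\varepsilon$ fraction of the nodes. The width does not depend on the target, the family or $\varepsilon$, and the layer weights may be arbitrarily small. The depth and the norm of the output layer are unrestricted. The result fails without the initial residual and fails for linear propagation.

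## 1. Introduction

A graph convolutional network (GCN) alternates a fixed averaging operator with learned linear maps and ReLU (Kipf & Welling, 2017). Repeated averaging makes node representations alike. This effect, called over-smoothing, is a standard explanation for the poor performance of deep GCNs (Li et al., 2018; Oono & Suzuki, 2020).

Chen et al. (2020) asked whether depth is a resource or a burden for such models. They introduced GCNII, which feeds the input into every layer and keeps every weight matrix near the identity. Its accuracy improves with depth on several benchmarks. Their expressivity theorem concerns polynomial filters, and they left the analysis of ReLU for future work. Scholkemper et al. (2025) later showed that the linearized model reaches exactly the Krylov subspace of its input. Linear propagation already provides these functions.

On the other hand, general message-passing networks are universal among functions that respect the Weisfeiler–Leman (WL) test (Böker et al., 2023; Amran et al., 2026). Those results allow unrestricted width. Ordinary networks can trade width for depth by storing partial results in spare channels (Lu et al., 2017; Hanin & Sellke, 2017; Kidger & Lyons, 2020). GCNII has no such storage, because every channel is smoothed at every layer. A longer computation therefore does more damage to its own intermediate results.

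In this paper, we show that the trade is nevertheless possible. On any sparse family of graphs, a GCNII with $d+15$ channels approximates a GCN of any width and depth at all but an arbitrarily small fraction of the nodes. The same holds for every continuous message-passing function that uses the GCN convolution and ends with it. The architecture is unchanged, its hyperparameters may take any values in $(0,1)$, and the weights do not depend on the size of the graph. To our knowledge, this is the first approximation theorem of this kind for GCNII.

The main idea is to cancel smoothing by adding more of it. We repeat a computation with different numbers of idle layers inserted, and extrapolate from the results to the computation without delay. A commutator identity then lets one register evaluate expressions of any nesting depth. The initial residual makes the repetitions possible.

Second, we show what the theorem needs. Without the initial residual, no fixed width suffices at any depth. With linear propagation, no width suffices at all. The final convolution in the target cannot be omitted. Finally, under the usual hyperparameter schedule, a very deep GCNII with bounded weights and a bounded output layer collapses to Personalized PageRank. Our theorem thus concerns expressive power, and gives no guarantee about training or numerical precision.

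## 2. Preliminaries

**Notations.** Let $G$ be a finite simple undirected graph with $n$ nodes, adjacency matrix $A$, degrees $d_v$ and degree matrix $D$. The graph convolution matrix is
$$P=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}.$$
It is symmetric, its entries lie in $[0,1]$, and its spectrum lies in $[-1,1]$. The feature matrix is $X\in[0,1]^{n\times d}$, and $\bar X=(X,\mathbf 1)$. For a signal $y\in\mathbb R^n$, let $\|y\|^2=\frac1n\sum_v y_v^2$. Products of signals are entrywise, $\sigma$ is ReLU, and $N_r(v)$ is the set of nodes within distance $r$ of $v$.

**Sparse families.** A family $\mathcal G$ of graphs is *sparse* if its degrees are uniformly integrable:
$$T(\Delta):=\sup_{G\in\mathcal G}\frac1n\sum_{v:\,d_v>\Delta}d_v\longrightarrow0\qquad(\Delta\to\infty).\tag{1}$$
Finite families and families of bounded degree are sparse. So is any family in which the average of $d_v^{\,p}$ is bounded for some $p>1$. This covers typical Erdős–Rényi graphs of constant mean degree and power-law graphs of exponent above two.

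**GCNII.** Given $H^{(0)}\in\mathbb R^{n\times w}$, the layers are
$$H^{(\ell+1)}=\sigma\Big(\big((1-\alpha_\ell)PH^{(\ell)}+\alpha_\ell H^{(0)}\big)\big((1-\beta_\ell)I+\beta_\ell W^{(\ell)}\big)\Big),\qquad 0\le\ell<K.\tag{2}$$
We call $w$ the width and $K\ge1$ the depth. A node-wise *encoder* produces $H^{(0)}$ from $X$, and a node-wise *head* produces the output from $H^{(K)}$. Our constructions use $H^{(0)}=(X,\mathbf 1,0,\dots,0)$.

**Vanilla GCN and APPNP.** Setting $\alpha_\ell=0$ gives the vanilla GCN. APPNP and its limit PPNP (Klicpera et al., 2019) are instances of *linear propagation*. By this we mean any model whose output at $v$ is a function of the $v$-th rows of $P^kH^{(0)}$, $k\ge0$.

**Message-passing functions.** Let $\mathcal T$ be the smallest class of maps $(G,X)\mapsto\Phi\in\mathbb R^n$ that contains the columns of $X$ and is closed under two operations:

- convolution, $\Phi\mapsto P\Phi$;
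- node-wise application of any continuous map $\mathbb R^m\to\mathbb R$ to $m$ members of the class.

Every output channel of GCN, APPNP, JKNet (Xu et al., 2018) or GCNII belongs to $\mathcal T$, whatever the width and depth. The logits of a GCN have the form $P\Phi$ with $\Phi\in\mathcal T$.

## 3. Narrow GCNII Model

We work with a small model of computation that GCNII simulates exactly. A *program* acts on a work register $y$ and an accumulator $s$, both initially zero, by
$$y_{\ell+1}=P\big(b_\ell y_\ell+t_\ell\,\sigma(a_\ell y_\ell+\bar X\theta_\ell)\big),\qquad s_{\ell+1}=P(s_\ell+c_\ell y_\ell).\tag{3}$$
Here $a_\ell,b_\ell,c_\ell,t_\ell\in\mathbb R$ and $\theta_\ell\in\mathbb R^{d+1}$. The output is the final value of $s$. Both registers are smoothed at every step.

**Identity mapping.** Keeping the weight matrices near the identity does not prevent GCNII from running a program. It only reduces the scale at which the program runs.

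**Lemma 1.** *Fix $\alpha_\ell,\beta_\ell\in(0,1)$ for all $\ell$, and fix $\delta>0$. Take a program with output $s$, a vector $\theta\in\mathbb R^{d+1}$, and linear forms $g_1,\dots,g_7$ in two variables. There are $\eta>0$ and a GCNII of width $d+15$, with all $\|W^{(\ell)}\|_F\le\delta$, whose last layer contains the channels $\eta\,\sigma(g_i(s,\bar X\theta))$ for every $G$ and $X$.*

In particular, a linear head can output $s=\sigma(s)-\sigma(-s)$.

**Initial residual connection.** Since the input remains available, a program can erase its work register and start again. Define a *step* to be a map
$$y\longmapsto P\big(y+t\,\sigma(ay+\bar X\theta)\big),\tag{4}$$
and a *chain* to be a composition of zero or more steps. Although the accumulator is being smoothed, it can add up the results of many chains.

**Lemma 2.** *For any chains $C_1,\dots,C_J$, reals $\gamma_1,\dots,\gamma_J$ and $\varepsilon>0$, some program has output $s$ with $\|s-\sum_i\gamma_iC_i(0)\|\le\varepsilon$ for every $G$ and $X$.*

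It remains to determine what sums of chains can approximate. All proofs are in Appendix A.

## 4. Spectral Analysis

### 4.1. Expressive power of narrow GCNII

**Theorem 1.** *Let $\mathcal G$ be sparse, $\Phi\in\mathcal T$, and $\varepsilon,\delta>0$. Fix any sequences $\alpha_\ell,\beta_\ell\in(0,1)$. There is a GCNII of width $d+15$, with a linear head and all $\|W^{(\ell)}\|_F\le\delta$, whose output $h$ satisfies*
$$\#\{v:\ |h_v-(P\Phi)_v|>\varepsilon\}\le\varepsilon n$$
*for every $G\in\mathcal G$ and every $X\in[0,1]^{n\times d}$. If $\mathcal G$ has bounded degree, one can also ensure $\|h-P\Phi\|\le\varepsilon$.*

The width is independent of the width and depth of the target, of the degrees, and of the accuracy. In three common settings, the final convolution is no restriction.

**Corollary 1.** *Fix $\alpha_\ell,\beta_\ell,\varepsilon,\delta$ as in Theorem 1. Each of the following is achieved with all $\|W^{(\ell)}\|_F\le\delta$.*

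1. *Let $\mathcal G$ be finite, with every $P$ invertible. For each $\Phi\in\mathcal T$, a GCNII of width $d+15$ with a linear head is within $\varepsilon$ of $\Phi$ at every node, for every $X$.*
2. *Let $\mathcal G$ have bounded degree. For each $\Phi\in\mathcal T$, a GCNII of width $d+15$ with a linear head and mean pooling is within $\varepsilon$ of $\frac1n\sum_v\Phi_v$, for every $G\in\mathcal G$ and $X$.*
3. *Let $\mathcal G$ be sparse, with node labels from a finite set. Suppose a single feature $x_v\in[0,1]$ is a fixed injective encoding of the label and degree of $v$. Take any $r\ge1$ and any real function of the $r$-round WL color. A GCNII of width $16$, with a ReLU multilayer perceptron as its head, computes this function exactly at all but $\varepsilon n$ nodes of every labeled graph in $\mathcal G$.*

In part 3, the size of the head may depend on $\mathcal G$, $r$, $\varepsilon$ and the label set.

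### 4.2. Canceling the smoothing

Fix a sparse family $\mathcal G$. A *functional* $F$ assigns a signal $F(y)$ to each triple $(G,X,y)$. We write $F_j\to F$ if, for every $R$,
$$\sup_{G\in\mathcal G,\ X,\ \|y\|\le R}\ \frac1n\sum_v\min\{1,|F_j(y)_v-F(y)_v|\}\longrightarrow0.\tag{5}$$
This convergence is metrizable and respects finite linear combinations. Let $\mathcal A$ be the closure of the linear span of the chains.

Let $\mathcal P$ be the class of *polynomial functionals*. These are built from $y$, $\mathbf 1$ and the columns of $X$ by linear combinations, products and convolutions. Let $\mathcal P_0$ consist of those built without $y$. For $F\in\mathcal P$ and a functional $V$, define
$$(UF)(y)=F(Py),\qquad (\partial_VF)(y)=\frac{d}{dt}F\big(y+tV(y)\big)\Big|_{t=0}.$$
Thus $U$ inserts one idle layer before $F$. The class $\mathcal P$ is closed under $U$, and under $\partial_V$ for $V\in\mathcal P$.

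The key lemma recovers the result after one smoothing from the results after many smoothings, even when $F$ is nonlinear.

**Lemma 3.** *For every $F\in\mathcal P$ and every even $q\ge2$,*
$$\sum_{j=0}^N(-1)^j\binom Nj U^{1+qj}F\longrightarrow0\qquad(N\to\infty).$$

The coefficients do not depend on the graph, and no spectral gap is needed. The lemma suggests studying the functionals that are computable after a delay:
$$\mathcal B=\{F\in\mathcal P:\ U^kF\in\mathcal A\text{ for all sufficiently large }k\}.$$

**Lemma 4.** *Let $V(y)=p(X)y^m$, where $p$ is a monomial in the columns of $X$ and $m\ge0$. Then $\partial_VU$ maps $\mathcal B$ into $\mathcal B$.*

**Lemma 5.** *For every $\tau\in\mathcal P_0$, we have $P\tau\in\mathcal A$.*

**One register and nested expressions.** A direct evaluation of a nested expression keeps one partial result for each level of nesting. The proof of Lemma 5 instead adds all intermediate results into the same register. This creates unwanted cross terms, which cancel when two orders of execution are subtracted. Lemma 3 compensates for the different delays of the two orders. Theorem 1 then follows by polynomial approximation and Lemmas 1 and 2.

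## 5. Other Related Work

Xu et al. (2019) and Morris et al. (2019) related message passing to the WL test. Aamand et al. (2022) reduced the required feature dimension to logarithmic with random weights. Amir et al. (2023) and Bravo et al. (2024) reached dimension one with analytic activations. These are results about distinguishing graphs, for layers that keep a node's own state separate from the aggregate. Loukas (2020) proved depth–width lower bounds under finite precision. Cong et al. (2021) and Baranwal (2026) study the value of depth for training and for inference. Chen et al. (2025) analyze how residual connections change over-smoothing rates.

Several of our tools have precedents. Accumulator channels come from the work on narrow networks cited in the introduction. Commutators evaluate formulas with three registers in Ben-Or & Cleve (1992), and Lie brackets give universal interpolation for residual networks in Cuchiero et al. (2020). Adding smoothing in order to extrapolate it away resembles zero-noise extrapolation for quantum circuits (Temme et al., 2017). The use of the Mellin transform with maximal functions is classical (Cowling, 1983). Tree polynomials underlie the characterization of WL by homomorphism counts (Dell et al., 2018).

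## 6. Ablation Study

We now remove the ingredients of Theorem 1 one at a time. Parts 1–3 below take $d=1$ and allow any depth, any weights, any continuous encoder and any head.

**Theorem 2.**

1. *(No initial residual.) For every even $w$, there is $\Phi\in\mathcal T$ with the following property on the complete graph $K_{w+1}$. Every network (2) of width $w$ with all $\alpha_\ell=0$ differs from $P\Phi$ by at least $1/2$ at every node, for some input.*
2. *(Linear propagation.) On the 5-cycle, every linear propagation model, of any width, differs from $P((Px)^2)$ by at least $1/27$ at some node, for some input.*
3. *(No final convolution.) For every $w$, there is $\Phi\in\mathcal T$ such that, on $K_{2w+2}$, every GCNII of width $w$ differs from $\Phi$ by at least $(w+1)^{-1/2}$ at some node, for some input.*
4. *(Bounded head.) Let $H^{(0)}\ge0$, $\alpha_\ell=\alpha\in(0,1)$, $0<\beta_\ell\to0$ and $\|W^{(\ell)}\|_2\le\delta$. Put $H^*=\alpha(I-(1-\alpha)P)^{-1}H^{(0)}$. Then*
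$$\|H^{(K)}-H^*\|_F\le o(1)\,\|H^{(0)}\|_F\qquad(K\to\infty),$$
*uniformly over graphs and weights.*

Part 1 is an application of the lower bound of Wagstaff et al. (2022) for networks on sets, and we include a short proof. Together with Theorem 1, it gives an unbounded separation: width $16$ with the initial residual approximates targets for which the vanilla GCN needs arbitrarily large width. Parts 2 and 4 show that, under a decaying schedule $\beta_\ell$, the norm of our linear head must in general grow with the depth.

## 7. Conclusion

We have shown that depth is a resource for ReLU GCNII on sparse graphs. At a fixed width, it approximates every continuous message-passing function that is built from the GCN convolution and ends with it, at most nodes and uniformly in the graph size. The initial residual is essential, and the identity mapping affects only the scale of the computation. Our construction uses very large depths and very small signals, and we give no useful bound on either. Natural next questions are the optimal depth and precision, the case of dense graphs, and whether the exceptional nodes can be eliminated at bounded degree.

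## A. Proofs

### A.1. Proof of Lemma 1

We use $d+1$ input channels, initialized to $\bar X$, and two banks of seven channels, initialized to zero.

**Input channels.** Set the columns of $W^{(\ell)}$ that correspond to input channels to zero. Let $E^\ell$ be the input-channel part of $(1-\alpha_\ell)PH^{(\ell)}+\alpha_\ell H^{(0)}$. These channels stay nonnegative, so
$$E^{\ell+1}=(1-\alpha_{\ell+1})(1-\beta_\ell)PE^\ell+\alpha_{\ell+1}\bar X.\tag{6}$$
Let $e^\ell$ be the last column of $E^\ell$. Since $X$ has entries in $[0,1]$, every column of $E^\ell$ lies entrywise between $0$ and $e^\ell$. By (6), $Pe^\ell$ is entrywise at most a constant times $e^{\ell+1}$. All constants in this proof are independent of $G$ and $X$.

**An auxiliary network.** Prefix an idle step to the program, so that $\theta_0=0$. Let $L$ be the resulting length and put $\theta_L=\theta$. Set $R^0=0$. For $0\le\ell<L$, let $R^{\ell+1}$ have the seven columns
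$$\sigma(\pm y_\ell),\qquad \sigma(a_\ell y_\ell+\bar X\theta_\ell),\qquad \sigma(\pm(s_\ell+c_\ell y_\ell)),\qquad \sigma(\pm E^\ell\theta_{\ell+1}).$$
Let $R^{L+1}$ have the columns $\sigma(g_i(s_L,\bar X\theta_L))$.

By (3), the signals $y_{\ell+1}$, $s_{\ell+1}$ and $PE^\ell\theta_{\ell+1}$ are linear combinations of the columns of $PR^{\ell+1}$. By (6), $\bar X\theta_{\ell+1}$ is a linear combination of the columns of $PR^{\ell+1}$ and $E^{\ell+1}$. Hence there are fixed matrices $B_\ell,B'_\ell$ such that
$$R^{\ell+1}=\sigma(PR^\ell B_\ell+E^\ell B'_\ell),\qquad0\le\ell\le L.$$
By induction, every column of $PR^\ell$ is entrywise at most $\kappa_\ell e^\ell$, for a constant $\kappa_\ell$.

**Small weights.** We arrange that in $H^{(\ell)}$ one bank holds $\eta_\ell R^\ell$, with $\eta_\ell>0$, while the other holds zero. The nonzero entries of $W^{(\ell)}$ are:

- $\eta_{\ell+1}B_\ell/(\beta_\ell(1-\alpha_\ell)\eta_\ell)$, from the occupied bank to the empty bank;
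- $\eta_{\ell+1}B'_\ell/\beta_\ell$, from the input channels to the empty bank;
- $-\delta/7$, from the last input channel to each channel of the occupied bank.

The empty bank receives $\eta_{\ell+1}R^{\ell+1}$. Each channel of the occupied bank has preactivation at most $(\eta_\ell\kappa_\ell-\beta_\ell\delta/7)e^\ell$.

Choose $\eta_0,\eta_1,\dots$ successively. Take each small enough that $\eta_\ell\kappa_\ell\le\beta_\ell\delta/7$ and that the first two blocks of each weight matrix together have Frobenius norm at most $\delta/2$. Then ReLU erases the occupied bank, and $\|W^{(\ell)}\|_F\le\delta/2+\delta/\sqrt7<\delta$. The two banks exchange roles at each layer. Take $\eta=\eta_{L+1}$. ∎

### A.2. Proof of Lemma 2

Discard chains of length zero, since they output $0$. Each remaining chain ends with a convolution. Thus $C_i(0)=Pf_i$, where $\|f_i\|$ is bounded independently of $G$ and $X$.

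A *run* of $C_i$ starts from $y=0$ and performs the steps of $C_i$ with $b_\ell=1$ and $c_\ell=0$. It then performs one step with $b_\ell=t_\ell=0$ and a freely chosen $c_\ell$. This last step adds a multiple of $C_i(0)$ to the accumulator before smoothing, and resets $y$.

A *cycle* runs each chain once. Add an idle step if necessary, so that the length $Q$ of a cycle is odd. Repeating cycles gives
$$s=\sum_iP^{k_i}p_i(P^Q)f_i.$$
The integers $k_i\ge1$ do not depend on the number of cycles, and the polynomials $p_i$ are arbitrary.

On $[-1,1]$, approximate $\gamma_i\lambda$ uniformly by a continuous function $u_i$ that vanishes near $0$. The function $u_i(\lambda)/\lambda^{k_i}$ is continuous. Since $\lambda\mapsto\lambda^Q$ is a homeomorphism of $[-1,1]$, this function is a uniform limit of polynomials in $\lambda^Q$. Hence $\lambda^{k_i}p_i(\lambda^Q)$ can be made uniformly close to $\gamma_i\lambda$. The spectral theorem finishes the proof. ∎

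### A.3. Proof of Lemma 3

We first record how sparsity is used.

**Lemma 6.** *Let $\mathcal G$ be sparse. For all $r,R,\varepsilon$ there is $B$ with the following property. If $G\in\mathcal G$ and $\|z\|\le R$, then all but $\varepsilon n$ nodes $v$ satisfy $d_u\le B$ and $|z_u|\le B$ for every $u\in N_r(v)$.*

*Proof.* By (1), a set of at most $\rho n$ nodes has a closed neighborhood of at most $\omega(\rho)n$ nodes, where
$$\omega(\rho)=\inf_\Delta\big((\Delta+1)\rho+T(\Delta)\big).$$
This tends to zero with $\rho$, and so does the $r$-th iterate of $\omega$. The set of $u$ with $d_u>B$ or $|z_u|>B$ has at most $(T(B)+R^2/B^2)n$ elements. Take $B$ large. ∎

By induction on its construction, each $F\in\mathcal P$ is a finite sum of homogeneous terms of the form
$$\sum_{u_1,\dots,u_m\in N_r(v)}\kappa_v(u_1,\dots,u_m)\,y_{u_1}\cdots y_{u_m}\tag{7}$$
at node $v$. The coefficients do not depend on $y$. The radius $r$ depends only on $F$, and $\sum|\kappa_v|$ is bounded in terms of $F$ and the largest degree in $N_r(v)$.

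It suffices to treat one such term. If $m=0$, the alternating sum in Lemma 3 vanishes for $N\ge1$. Assume $m\ge1$.

**Spectral expansion.** Write $y=\sum_\lambda y^\lambda$, where $y^\lambda$ lies in the $\lambda$-eigenspace of $P$. Put $\psi_N(t)=t(1-t^q)^N$. Then
$$\sum_{j=0}^N(-1)^j\binom Nj\prod_{i=1}^m(P^{1+qj}y)_{u_i}
=\sum_{\lambda_1,\dots,\lambda_m}\psi_N(\lambda_1\cdots\lambda_m)\prod_{i=1}^m y^{\lambda_i}_{u_i}.\tag{8}$$

**Separating the eigenvalues.** For $\xi\in\mathbb R$, let $\chi_\xi(t)=\operatorname{sgn}(t)|t|^{1/2+\mathrm i\xi}$, with $\chi_\xi(0)=0$. Apply Fourier inversion to the function that equals $e^{-x/2}\psi_N(e^x)$ for $x\le0$ and zero for $x>0$. Since $\psi_N$ is odd, we obtain, for $N\ge1$ and $t\in[-1,1]$,
$$\psi_N(t)=\int_{\mathbb R}c_N(\xi)\chi_\xi(t)\,d\xi,$$
where the Beta integral gives
$$c_N(\xi)=\frac1{2\pi}\int_0^1t^{-1/2-\mathrm i\xi}(1-t^q)^N\,dt
=\frac1{2\pi q\zeta}\prod_{j=1}^N\frac j{j+\zeta},\qquad \zeta=\frac{1/2-\mathrm i\xi}q.$$
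Since $\operatorname{Re}\zeta>0$, the modulus $|c_N(\xi)|$ decreases to zero as $N\to\infty$. Also $|c_{m+1}(\xi)|=O(|\xi|^{-m-2})$. Dominated convergence gives
$$\mu_N:=\int_{\mathbb R}|c_N(\xi)|(1+\xi^2)^{m/2}\,d\xi\longrightarrow0.$$

The function $\chi_\xi$ is multiplicative. With $z(\xi)=\chi_\xi(P)y$, the right side of (8) therefore equals $\int c_N(\xi)\prod_i z_{u_i}(\xi)\,d\xi$. Its absolute value is at most
$$\mu_N\prod_{i=1}^mZ_{u_i},\qquad\text{where}\quad Z_u=\sup_\xi\frac{|z_u(\xi)|}{\sqrt{1+\xi^2}}.$$

**A maximal inequality.** Apply $\sup|f|^2\le\int(|f|^2+|f'|^2)$ to $f(\xi)=z_u(\xi)/\sqrt{1+\xi^2}$. This yields
$$Z_u^2\le\int_{\mathbb R}\frac{3|z_u(\xi)|^2+2|z'_u(\xi)|^2}{1+\xi^2}\,d\xi.$$
On $[-1,1]$ we have $|\chi_\xi(t)|\le1$ and $|\frac{d}{d\xi}\chi_\xi(t)|=|t|^{1/2}\big|\log|t|\big|\le1$. Hence $\|z(\xi)\|\le\|y\|$ and $\|z'(\xi)\|\le\|y\|$. Averaging over $u$ gives
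$$\|Z\|^2\le5\pi\|y\|^2.$$

The contribution of (7) to the alternating sum at $v$ is thus at most
$$\mu_N\Big(\sum|\kappa_v|\Big)\max_{u\in N_r(v)}Z_u^m.$$
Fix $R$ and $\varepsilon$, and apply Lemma 6 to $Z$. For $\|y\|\le R$, the factor multiplying $\mu_N$ is bounded outside $\varepsilon n$ nodes, uniformly in $G$, $X$, $y$ and $N$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.4. Proof of Lemma 4

Each step (4), and each map $g_t(y)=y+t\sigma(ay+\bar X\theta)$, sends $\{\|y\|\le R\}$ into $\{\|y\|\le R'\}$ for some $R'$ independent of $G$ and $X$. Precomposition with these maps therefore preserves the convergence (5). It follows that $\mathcal A$ is closed under precomposition with steps, and in particular under $U$. Consequently $\mathcal B$ is a linear space with
$$\mathcal P\cap\mathcal A\subseteq\mathcal B,\qquad F\in\mathcal B\iff UF\in\mathcal B\quad(F\in\mathcal P).\tag{9}$$

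Let $F\in\mathcal B$. Choose an even $q\ge2$ such that $U^kF\in\mathcal A$ for all $k\ge q$, and put
$$F_N=-\sum_{j=1}^N(-1)^j\binom NjU^{qj}F\in\mathcal A.$$
Lemma 3 gives $UF_N\to UF$. The functional $(UF_N)\circ g_t$ is $F_N$ precomposed with a step, so it lies in $\mathcal A$. Passing to the limit, $(UF)\circ g_t\in\mathcal A$ for every $t$.

Now $(UF)\circ g_t$ is a polynomial in $t$, of degree bounded in terms of $F$. By Lagrange interpolation, its linear coefficient is a fixed linear combination of finitely many of its values. Hence
$$\partial_{V'}UF\in\mathcal A\qquad\text{for }V'(y)=\sigma(ay+\bar X\theta).$$
By linearity, the same holds when $V'$ is any ReLU network with one hidden layer, applied node-wise to $(y,X)$.

Such networks approximate every continuous function uniformly on compact sets (Leshno et al., 1993). Choose networks $V_j$ that converge to $V$ locally uniformly on $\mathbb R\times[0,1]^d$. Apply (7) to $UF$. If degrees and $|y|$ are at most $B$ on $N_r(v)$, then
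$$|(\partial_{V_j-V}UF)(y)_v|\le C(F,B)\sup_{[-B,B]\times[0,1]^d}|V_j-V|.$$
Lemma 6 gives $\partial_{V_j}UF\to\partial_VUF$. Thus $\partial_VUF\in\mathcal P\cap\mathcal A\subseteq\mathcal B$. ∎

### A.5. Proof of Lemma 5

Write $M_V=\partial_VU$. Call $V\in\mathcal P$ *good* if $M_V\mathcal B\subseteq\mathcal B$. Call $\tau\in\mathcal P_0$ *admissible* if $\partial_\tau\mathcal B\subseteq\mathcal B$. Admissible elements form a linear space.

For $\tau\in\mathcal P_0$ and $V\in\mathcal P$, the chain rule and the symmetry of second derivatives give
$$\partial_\tau U=U\partial_{P\tau},\qquad \partial_\tau\partial_V-\partial_V\partial_\tau=\partial_{\partial_\tau V}.$$
Combining the two identities,
$$\partial_\tau M_V-M_V\partial_{P\tau}=M_{\partial_\tau V}.\tag{10}$$
We draw three consequences.

(a) *If $\tau\in\mathcal P_0$ is good, then $P\tau$ is admissible.* For $F\in\mathcal B$, we have $U\partial_{P\tau}F=M_\tau F\in\mathcal B$. Now use (9).

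(b) *If $\tau$ is admissible, then so is $P\tau$.* Both $U$ and $\partial_\tau$ preserve $\mathcal B$. Thus $\tau$ is good, and (a) applies.

(c) *If $V$ is good and $\tau$ is admissible, then $\partial_\tau V$ is good.* By (b), both terms on the left of (10) preserve $\mathcal B$.

Define *trees* recursively as expressions
$$\tau=p(X)\prod_{i=1}^mP\tau_i,$$
where $p$ is a monomial, $m\ge0$, and the $\tau_i$ are trees. Products and convolutions of trees are trees, so trees span $\mathcal P_0$.

We show by induction that $P\tau$ is admissible for every tree $\tau$. By Lemma 4, $V=p(X)y^m$ is good. By the induction hypothesis, each $P\tau_i$ is admissible. Applying (c) $m$ times shows that
$$\partial_{P\tau_1}\cdots\partial_{P\tau_m}V=m!\,\tau$$
is good. By (a), $P\tau$ is admissible. The case $m=0$ starts the induction, and linearity extends the conclusion to all $\tau\in\mathcal P_0$.

Finally, $F(y)=y$ is a chain, so it lies in $\mathcal B$. Hence $P\tau=\partial_{P\tau}F\in\mathcal B$. This functional does not depend on $y$, so $U$ fixes it. By the definition of $\mathcal B$, it lies in $\mathcal A$. ∎

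### A.6. Proof of Theorem 1

We claim that each $\Phi\in\mathcal T$ has a radius $r$ with the following property. For every $B$, on the nodes $v$ such that all degrees in $N_r(v)$ are at most $B$, the function $\Phi$ is bounded and is a uniform limit of elements of $\mathcal P_0$. Both statements are uniform in $G$ and $X$.

The claim is clear for the columns of $X$. A convolution increases the radius by one and multiplies bounds and errors by at most $B+1$. A continuous node-wise map preserves the claim, by uniform continuity and the Weierstrass theorem on a compact box. This proves the claim.

The claim and Lemma 6 give $\tau_j\in\mathcal P_0$ with $P\tau_j\to P\Phi$ in the sense of (5). By Lemma 5, $P\Phi\in\mathcal A$. Evaluating at $y=0$ shows that linear combinations $\sum_i\gamma_iC_i(0)$ approximate $P\Phi$ in the same sense. By Lemma 2 and Markov's inequality, some program has output $s$ with
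$$\#\{v:\ |s_v-(P\Phi)_v|>\varepsilon\}\le\varepsilon n\tag{11}$$
for all $G\in\mathcal G$ and all $X$. Lemma 1 turns this program into the required GCNII.

If $\mathcal G$ has bounded degree, then $|P\Phi|\le C$ for a constant $C$. Apply Lemma 1 with $\bar X\theta=\mathbf 1$, and output
$$h=\sigma(s+C\mathbf 1)-\sigma(s-C\mathbf 1)-C\sigma(\mathbf 1).$$
This clips $s$ to $[-C,C]$. Thus (11) also holds for $h$, and $\|h-P\Phi\|^2\le\varepsilon^2+4C^2\varepsilon$. Starting from a smaller $\varepsilon$ completes the proof. ∎

### A.7. Proof of Corollary 1

**Part 1.** Choose a polynomial $p$ with $\lambda p(\lambda)=1$ at the finitely many eigenvalues that occur. Then $\Phi=P(p(P)\Phi)$ on $\mathcal G$, and $p(P)\Phi\in\mathcal T$. Apply Theorem 1 with an accuracy smaller than both $\varepsilon$ and $1/\max_Gn$.

**Part 2.** Let $\Delta$ bound the degrees, so that $P\mathbf 1\ge1/(\Delta+1)$. Put $\Psi=\Phi/\max\{P\mathbf 1,1/(\Delta+1)\}\in\mathcal T$. Since $P$ is symmetric,
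$$\sum_v(P\Psi)_v=\sum_v(P\mathbf 1)_v\Psi_v=\sum_v\Phi_v.$$
Apply the mean-square conclusion of Theorem 1 to $\Psi$.

**Part 3.** Let $c_0(v)$ be the pair (label, degree). Let $c_{j+1}(v)$ consist of $c_j(v)$ and the multiset of colors $c_j$ of the neighbors of $v$.

The color $c_{j+1}(v)$ is determined by $c_0(v)$ and the multiset of colors $c_j$ on the closed neighborhood $N_1(v)$. Indeed, that multiset determines the multiset of $c_i$ on $N_1(v)$ for each $i\le j$. Removing one copy of $c_i(v)$ then gives $c_{i+1}(v)$, successively for $i=0,\dots,j$.

By Lemma 6, choose $B$ such that all but $\varepsilon n/2$ nodes $v$ have degrees at most $B$ throughout $N_r(v)$. Call $v$ *$j$-regular* if degrees are at most $B$ throughout $N_j(v)$. Such nodes have finitely many possible colors $c_j$.

We claim that every function of $c_j$ agrees, on $j$-regular nodes, with a member of $\mathcal T$. For $j=0$, interpolate on the finitely many values of $x_v$. Assume the claim for $j$, and number the colors of $j$-regular nodes by distinct nonnegative integers $\iota$. Take $\Phi_j\in\mathcal T$ equal to $\sqrt{d_u+1}\,(B+2)^{\iota(c_j(u))}$ at every $j$-regular node $u$. At a $(j+1)$-regular node,
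$$(P\Phi_j)_v=\frac1{\sqrt{d_v+1}}\sum_{u\in N_1(v)}(B+2)^{\iota(c_j(u))}.$$
The digits of the sum in base $B+2$ give the multiset of colors. So the pair $(x_v,(P\Phi_j)_v)$ takes finitely many values and determines $c_{j+1}(v)$. Interpolation proves the claim for $j+1$.

Choose a ReLU multilayer perceptron in two variables that is constant, with the required value, near each of the finitely many values of $(x_v,(P\Phi_{r-1})_v)$ at $r$-regular nodes. Apply (11) to $\Phi_{r-1}$ with a sufficiently small accuracy. By Lemma 1, the head can read both $s$ and $x$. It returns the required value outside $\varepsilon n$ nodes. ∎

### A.8. Proof of Theorem 2

We use the Borsuk–Ulam theorem: every continuous map $S^w\to\mathbb R^w$ takes the same value at some pair of antipodal points.

**Part 1.** On a complete graph, $P$ averages over all nodes. If $e:[0,1]\to\mathbb R^w$ is the encoder, the output is therefore the same at all nodes and depends only on $\sum_ve(x_v)$.

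Let $f(x)=x_{(1)}-x_{(2)}+\dots+x_{(w+1)}$ be the alternating sum of the features in increasing order. The first $w+1$ power sums determine the sorted features, and by compactness they do so continuously. By the Tietze extension theorem, $f$ is a continuous function of $Px,\dots,P(x^{w+1})$. Hence some $\Phi\in\mathcal T$ satisfies $P\Phi=\Phi=f(x)\mathbf 1$ on $K_{w+1}$.

We follow the Borsuk–Ulam proof of the theorem of Hobby & Rice (1965). For $u\in S^w$, put $t_0=0$ and $t_i=u_1^2+\dots+u_i^2$. The map
$$u\longmapsto\sum_{i=1}^{w+1}\operatorname{sgn}(u_i)\big(e(t_i)-e(t_{i-1})\big)$$
is continuous and odd, so it has a zero. Delete empty intervals, merge adjacent intervals of equal sign, and pad with empty intervals at $1$. This gives $0\le t_1\le\dots\le t_w\le1$ with
$$e(0)-2e(t_1)+2e(t_2)-\dots+2e(t_w)-e(1)=0.$$
Thus the inputs $(0,t_2,t_2,\dots,t_w,t_w)$ and $(t_1,t_1,\dots,t_{w-1},t_{w-1},1)$ produce the same output. Their targets are $0$ and $1$.

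**Part 2.** Label the cycle by $-2,\dots,2$. Let $x$ and $x'$ be the indicators of $\{1,2\}$ and $\{1,-2\}$. Since $P^k(0,2)=P^k(0,-2)$ for all $k$, linear propagation gives the same output at node $0$ for both inputs. The targets at that node are $5/27$ and $3/27$.

**Part 3.** Choose disjoint closed intervals $I_1,\dots,I_{w+1}$ in $[0,1]$, and distinct points $q_1,\dots,q_{w+1}\in[0,1]$ outside them. For each $i$, give one node a feature in $I_i$, parametrized affinely by $u_i\in[-1,1]$. Give another node, the $i$-th query node, the feature $q_i$.

Take continuous functions $f_i$ with $f_i(q_j)=\mathbf 1_{i=j}$. Take continuous functions $g_i$ equal to $(2w+2)u_i$ on $I_i$, and zero on the other intervals and at every $q_j$. Then $\Phi=\sum_if_i(x)\,Pg_i(x)$ equals $u_i$ at the $i$-th query node.

All rows of $PH^{(K-1)}$ coincide, and this common row is a continuous function of $u\in S^w$ with values in $\mathbb R^w$. It takes the same value at some $u$ and $-u$. By (2), each query node has the same output for these two inputs. Some coordinate satisfies $|u_i|\ge(w+1)^{-1/2}$, which gives the bound.

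**Part 4.** The Neumann series shows that $H^*\ge0$ and $\|H^*\|_F\le\|H^{(0)}\|_F$. Moreover, $H^*=(1-\alpha)PH^*+\alpha H^{(0)}$. Put $\rho_\ell=\beta_\ell(1+\delta)$, which bounds the spectral-norm distance from $(1-\beta_\ell)I+\beta_\ell W^{(\ell)}$ to $I$. Since $\sigma$ is 1-Lipschitz and fixes $H^*$,
$$\|H^{(\ell+1)}-H^*\|_F\le(1-\alpha)(1+\rho_\ell)\|H^{(\ell)}-H^*\|_F+\rho_\ell\|H^{(0)}\|_F.$$
The initial error is at most $2\|H^{(0)}\|_F$. The first coefficient is eventually at most $1-\alpha/2$, and $\rho_\ell\to0$. The claim follows. ∎
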